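\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{,}{a}{,}{,}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}

\let\hat\widehat
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Sig}{\Sigma^*}
\newcommand{\Om}{\Omega^*}
\newcommand{\kS}{\kappa_{\Sigma^*}}
\newcommand{\kH}{\kappa_{\mathcal{H}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\opnorm}[1]{|\!|\!|#1|\!|\!|_\infty}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pa}{pa}

\title{A Direct Proof of Graph Recovery\\ From Multi-attribute Data}
\author{Claude}
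\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network whose nodes carry several measurements can be estimated by
penalizing the Gaussian likelihood with the Frobenius norms of the blocks of
the precision matrix. Kolar, Liu and Xing gave conditions under which this
estimator finds the true graph. Their argument rests on a primal-dual
witness, a series expansion of the matrix inverse and Brouwer's fixed point
theorem. We give a proof that needs none of these. It solves one linear
system and evaluates one positive definite quadratic form. Their statement
requires a correction: the sample size must grow like $\alpha^{-4}$ in the
irrepresentability margin $\alpha$, and we show by example that the printed
order $\alpha^{-2}$ does not suffice, for any number $k$ of attributes. Our
result implies the corrected statement for every $\alpha$, with a smaller
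sample size. It also implies the statement as printed whenever
$\alpha\ge k^{-2}$.
\end{abstract}

\textbf{Keywords}: Graphical lasso; Graphical model selection;
Irrepresentable condition; Multi-attribute data.

\section{Introduction}

A node of a scientific network is often observed through a vector. A gene
has both an expression level and a protein abundance, and a brain region
consists of many voxels. For jointly Gaussian data, two such nodes are
conditionally independent given the others exactly when the corresponding
block of the precision matrix vanishes. \citet{KLX} therefore estimate the
graph with a block version of the graphical lasso. Their main theorem says
that, under an irrepresentable condition, on the order of
$s^2k^2\log(pk)$ observations identify a graph with $p$ nodes, $k$
attributes per node and maximal degree $s$.

In this paper, we prove this guarantee by a short argument about the
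estimator itself. Let $\Om$ and $\Sig$ be the true precision and covariance
matrices, and let $\hat\Omega$ and $\hat\Sigma=\hat\Omega^{-1}$ be their
estimates. We start from the identity
\begin{equation}\label{eq:identity}
\Sig(\Om-\hat\Omega)\hat\Sigma=\hat\Sigma-\Sig .
\end{equation}
With $\hat\Sigma$ held fixed, this is a linear equation for the error
$\Om-\hat\Omega$, and its coefficient map $U\mapsto\Sig U\hat\Sigma$ is
positive definite. The optimality conditions force $\hat\Sigma$ to be
blockwise close to $\Sig$ before anything is known about $\hat\Omega$.
Consequently, on sparse matrices this map is close to the population Hessian
$U\mapsto\Sig U\Sig$, and the problem can be treated like a Lasso problem.

The earlier proofs known to us use the primal-dual witness method of
\citet{W09}. \citet{RWRY} applied it to the graphical lasso. They solve the
problem restricted to the true support, bound a Taylor remainder by a Neumann
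series, locate the restricted solution by Brouwer's theorem and then check
dual feasibility. \citet{KLX} carry these steps over to blocks, and
\citet{T25} extends the witness method to sparse-group and non-convex
penalties. \citet{LST} replace the fixed point step by restricted strong
convexity, but their conditions involve the total number of edges instead of
the maximal degree. More recently, \citet{GKNW} sharpened the scalar result
and extended it to polyhedral penalties, again with a witness and Brouwer's
theorem. They also pointed out that the proof of \citet{RWRY} has a gap, whose
repair costs an additional factor. The block version has a gap of this kind as
well, which we discuss in \S\ref{sec:theory}.

Our ingredients have precedents. The blockwise bound on $\hat\Sigma$ is the
constraint of the dual problem; see \citet{BEA} and \citet{KLX}. Equation
\eqref{eq:identity}, written for two populations, underlies the differential
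network estimators of \citet{ZCL} and \citet{YXCD}. Our last step follows the
way \citet[\S6]{GB} exclude false positives for the Lasso, directly from its
optimality conditions. What we add is the observation that
\eqref{eq:identity}, applied to the truth and the estimate, lets their argument
handle the log-determinant loss with no expansion.

This paper contributes: (i) a self-contained proof of graph recovery, whose
deterministic part takes about half a page; (ii) a sample size in which
$\kS\kH$ replaces the constant $\kS^3\kH^2$ of \citet{KLX}; and (iii) an
example showing that their statement is false as printed, and that our
dependence on the irrepresentability margin has the right order.

\section{Methodology}

In this section, we fix the notation and recall the estimator.

\subsection{Preliminaries}

Let $V=\{1,\ldots,p\}$, and let $X=(X_1^T,\ldots,X_p^T)^T$, with
$X_a\in\RR^k$, have mean zero and covariance $\Sig\succ0$. Put
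$\Om=(\Sig)^{-1}$. We partition $pk\times pk$ matrices into $k\times k$
blocks $A_{ab}$, and write
\[
\norm{A}=\max_{a,b\in V}\norm{A_{ab}}_F,\qquad \ip{A}{B}=\tr A^TB .
\]
Let $\Tcal=\{(a,b):\Om_{ab}\ne0\}$, which includes the diagonal pairs, and let
$\Ncal$ be its complement in $V\times V$. The edges of the graph $G$ are the
off-diagonal pairs in $\Tcal$, and $s$ is the maximal degree of $G$. The
matrices $A_\Tcal$ and $A_\Ncal$ retain the indicated blocks of $A$ and are
zero elsewhere. We say that $A$ is supported on $\Tcal$ if $A_\Ncal=0$. Such a
matrix need not be symmetric, and it has at most $s+1$ non-zero blocks in each
block row.

\subsection{Penalized Log-Likelihood Estimation}

Given independent copies $x_1,\ldots,x_n$ of $X$, let
$S=n^{-1}\sum_ix_ix_i^T$. For $\lambda>0$, the estimator is
\begin{equation}\label{eq:estimator}
\hat\Omega=\arg\min_{\Omega\succ0}\Bigl\{\tr S\Omega-\log\det\Omega
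+\lambda\sum_{a,b}\norm{\Omega_{ab}}_F\Bigr\},
\end{equation}
and $\hat G$ joins $a\ne b$ when $\hat\Omega_{ab}\neq0$. The objective is
strictly convex and at least $\lambda\norm{\Omega}_F-\log\det\Omega$, so the
minimizer exists and is unique. Setting a subgradient to zero gives a matrix
$Z$ with
\begin{equation}\label{eq:kkt}
\hat\Sigma:=\hat\Omega^{-1}=S+\lambda Z,\qquad \norm{Z}\le1,\qquad
\ip{Z_{ab}}{\hat\Omega_{ab}}=\norm{\hat\Omega_{ab}}_F\quad(a,b\in V).
\end{equation}

\section{Consistent Graph Identification}\label{sec:theory}

In this section, we state the recovery guarantee and compare it with that of
\citet{KLX}, whose distributional and structural assumptions we keep. Let
$\sigma^*_{ii}$, $i=1,\ldots,pk$, be the diagonal entries of $\Sig$, and let
$\sigma=\max_i\sigma_{ii}^*$. Each scalar coordinate of $X$, divided by its
standard deviation, is assumed to be a variable $W$ with
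\begin{equation}\label{eq:subg}
\EE\exp(\theta W)\le\exp(\gamma^2\theta^2)\qquad(\theta\in\RR).
\end{equation}

Let $\Hcal$ be the matrix of the map $U\mapsto\Sig U\Sig$, arranged in the
$k^2\times k^2$ blocks $\Hcal_{ab,cd}=\Sig_{ac}\otimes\Sig_{bd}$. Let
$\Ccal(\cdot)$ replace every block of a matrix by its Frobenius norm, and let
$\opnorm{\cdot}$ be the largest absolute row sum. The irrepresentable
condition asks that, for some $\alpha\in(0,1]$,
\begin{equation}\label{eq:irrep}
\opnorm{\Ccal(\Hcal_{\Ncal\Tcal}\Hcal_{\Tcal\Tcal}^{-1})}\le1-\alpha .
\end{equation}
Define $\kS=\opnorm{\Ccal(\Sig)}$ and
$\kH=\opnorm{\Ccal(\Hcal_{\Tcal\Tcal}^{-1})}$. For $\tau>2$, set
\begin{equation}\label{eq:lambda}
\ell=\tau\log p+\log4+2\log k,\qquad
\delta=8\sqrt2\,(1+4\gamma^2)\,\sigma k\,(\ell/n)^{1/2},\qquad
\lambda=8\delta/\alpha .
\end{equation}

\begin{proposition}\label{prop:main}
Assume \eqref{eq:subg} and \eqref{eq:irrep}, and choose $\lambda$ by
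\eqref{eq:lambda}. Suppose that
\begin{equation}\label{eq:n}
n\ge C_0(s+1)^2k^2\alpha^{-2}(1+8\alpha^{-1})^2\ell,\qquad
C_0=\Bigl(\tfrac{64\sqrt2}{3}(1+4\gamma^2)\sigma\kS\kH\Bigr)^2 .
\end{equation}
Then, with probability at least $1-p^{2-\tau}$, we have $\hat\Omega_\Ncal=0$ and
$\norm{\hat\Omega-\Om}\le2(1+8\alpha^{-1})\kH\delta$. If in addition
\begin{equation}\label{eq:signal}
\min_{(a,b)\in\Tcal,\ a\ne b}\norm{\Om_{ab}}_F>2(1+8\alpha^{-1})\kH\delta,
\end{equation}
then $\PP(\hat G=G)\ge1-p^{2-\tau}$.
\end{proposition}

The proof is in Appendix~\ref{app:main}. The penalty, the error bound, the
signal condition \eqref{eq:signal} and the probability are exactly those of
\citet[\S3 and Appendix C.4]{KLX}. Only the sample size differs. Put
$\rho=\kS^2\kH$, which is at least $k^2$ by Lemma~\ref{lem:constants}. Their
condition, as printed, is
\begin{equation}\label{eq:printed}
n>C_1s^2k^2(1+8\alpha^{-1})^2\ell,\qquad
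C_1=\bigl(48\sqrt2\,(1+4\gamma^2)\sigma\kS^3\kH^2\bigr)^2 .
\end{equation}
Here we have used $\rho\ge1$ to evaluate the maximum in their definition of
$C_1$. We take $s\ge1$ in the comparison, since otherwise \eqref{eq:printed}
does not restrict $n$.

Their argument needs more than \eqref{eq:printed}. Dual feasibility of the
witness requires the Taylor remainder to be at most $\alpha\lambda/8=\delta$,
while the available bound on the remainder is
$\frac32s\kS^3\{2(1+8\alpha^{-1})\kH\delta\}^2$. This bound is at most
$\delta$ exactly when
\begin{equation}\label{eq:corrected}
n\ge C_1s^2k^2(1+8\alpha^{-1})^4\ell .
\end{equation}
We call their theorem, with \eqref{eq:corrected} in place of
\eqref{eq:printed}, the corrected statement. The ratio of the sample size in
\eqref{eq:n} to that in \eqref{eq:printed} equals
$\{4(s+1)/(9s\alpha\rho)\}^2$, which is at most $\{8/(9\alpha\rho)\}^2$. This
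has two consequences.
\begin{enumerate}
\item Proposition~\ref{prop:main} implies the corrected statement for every
$\alpha$. In fact it needs at most a fraction $(9\rho)^{-2}$ of the sample
size \eqref{eq:corrected}.
\item Proposition~\ref{prop:main} implies the statement as printed whenever
$\alpha\rho\ge8/9$, and in particular whenever $\alpha\ge k^{-2}$.
\end{enumerate}
We do not prove the printed statement for all $\alpha$, because it is false.

\section{Sharpness of the Sample Size}

In this section, we show that the correction is forced by the estimator and
does not come from the method of proof. The example plays no part in the proof
of Proposition~\ref{prop:main}.

\begin{proposition}\label{prop:sharp}
Fix $k\ge1$ and $q\in(2,4)$, and take $\tau=3$ and $\gamma=1$. There are a graph
$G$ on $p=6k+5$ nodes and positive definite matrices $\Sig(\alpha)$,
continuous in $\alpha\in[0,0.1]$, each having graph $G$ and satisfying
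\eqref{eq:irrep}, with the following property. Draw
$n=\lceil\alpha^{-q}\rceil$ observations from $\mathrm N(0,\Sig(\alpha))$ and
choose $\lambda$ by \eqref{eq:lambda}. For all sufficiently small $\alpha>0$,
conditions \eqref{eq:signal} and \eqref{eq:printed} hold, but
$\PP(\hat G=G)\le1/p$.
\end{proposition}

The proof is in Appendix~\ref{app:sharp}. The printed statement would give
$\PP(\hat G=G)\ge1-1/p$ in this example. Since $s$, $\sigma$, $\kS$ and $\kH$
stay bounded as $\alpha\to0$, the order $\alpha^{-4}$ in \eqref{eq:n} cannot be
replaced by any smaller power of $\alpha^{-1}$ for this choice of $\lambda$.
The reason is that \eqref{eq:irrep} leaves a slack of $\alpha\lambda$ in the
optimality condition at a non-edge, and a term of order $\lambda^2$ can use it
up. The example concerns graph recovery. We do not decide whether the bound on
$\norm{\hat\Omega-\Om}$ alone remains valid under \eqref{eq:printed} when
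$\alpha\rho<8/9$.

\appendix

\section{Technical Proofs}

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

We first prove a deterministic result, and then specialize it to sub-Gaussian
data.

\begin{theorem}\label{thm:det}
Assume \eqref{eq:irrep}. Let $\delta>0$ be any number with
$\norm{S-\Sig}\le\delta$, let $\lambda=8\delta/\alpha$, and suppose that
\begin{equation}\label{eq:eta}
\eta:=(s+1)\kS\kH(\lambda+\delta)\le3\alpha/8 .
\end{equation}
Then $\hat\Omega_\Ncal=0$ and $\norm{\hat\Omega-\Om}\le2\kH(\lambda+\delta)$.
\end{theorem}

\begin{proof}
Let $D=\hat\Sigma-\Sig$. By \eqref{eq:kkt}, $D=S-\Sig+\lambda Z$, so
$\norm{D}\le\lambda+\delta$. Define the linear map
\[
L(A)=\Sig A\hat\Sigma=\Sig A\Sig+\Sig AD .
\]
It is positive definite, because
$\ip{A}{L(A)}=\norm{(\Sig)^{1/2}A\hat\Sigma^{1/2}}_F^2$. Hence there is a unique
$U$ supported on $\Tcal$ that solves
\[
L(U)_\Tcal=D_\Tcal .
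\]
We bound $U$, and then show that $U=\Om-\hat\Omega$.

Put $Y=\Sig U\Sig$ and $y=\norm{Y_\Tcal}$. In vectorized form,
$U_\Tcal=\Hcal_{\Tcal\Tcal}^{-1}Y_\Tcal$ and
$Y_\Ncal=\Hcal_{\Ncal\Tcal}\Hcal_{\Tcal\Tcal}^{-1}Y_\Tcal$. The operator norm of
a block is at most its Frobenius norm, so $\norm{U}\le\kH y$ and
$\norm{Y_\Ncal}\le(1-\alpha)y$. Moreover,
\[
\norm{\Sig UD}\le\max_{a,b}\sum_{c}\norm{\Sig_{ac}}_F
\sum_{e:(c,e)\in\Tcal}\norm{U_{ce}}_F\norm{D_{eb}}_F
\le\kS(s+1)\norm{U}\norm{D}\le\eta y .
\]
Now use $L(U)=Y+\Sig UD$. On $\Tcal$ this gives $y\le\lambda+\delta+\eta y$,
that is, $y\le(\lambda+\delta)/(1-\eta)$. In particular
$\norm{U}\le2\kH(\lambda+\delta)$. On $\Ncal$ it gives
\begin{equation}\label{eq:off}
\norm{L(U)_\Ncal}\le\frac{1-\alpha+\eta}{1-\eta}(\lambda+\delta)
\le\frac{8-5\alpha}{8-3\alpha}\cdot\frac{8+\alpha}{8}\,\lambda
\le\frac{8-\alpha}{8}\,\lambda=\lambda-\delta .
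\end{equation}

Let $M=\Om-\hat\Omega-U$. By \eqref{eq:identity}, $L(M)=D-L(U)$, which vanishes
on $\Tcal$. Also $M_\Ncal=-\hat\Omega_\Ncal$. Therefore \eqref{eq:kkt} and
\eqref{eq:off} yield
\begin{align*}
\ip{M}{L(M)}
&=\sum_{(a,b)\in\Ncal}\ip{\hat\Omega_{ab}}{L(U)_{ab}-(S-\Sig)_{ab}-\lambda Z_{ab}}\\
&\le\bigl(\norm{L(U)_\Ncal}+\delta-\lambda\bigr)
\sum_{(a,b)\in\Ncal}\norm{\hat\Omega_{ab}}_F\le0 .
\end{align*}
Since $L$ is positive definite, $M=0$. Thus $\hat\Omega=\Om-U$, which proves both
claims.
\end{proof}

Theorem~\ref{thm:det} can be combined with any tail bound. If each block of
$S-\Sig$ has Frobenius norm above $\delta$ with probability at most $p^{-\tau}$,
and \eqref{eq:eta} holds, then the conclusions hold with probability at least
$1-p^{2-\tau}$. This is the corrected form of the general-tail theorem in
\citet[Appendix C.4]{KLX}. In the sub-Gaussian case, the required bound is the
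standard Bernstein estimate \citep[compare][Lemma 1]{RWRY}. We include its proof
to verify the constant under \eqref{eq:subg}.

\begin{lemma}\label{lem:tail}
Assume \eqref{eq:subg} and $n\ge2\ell$, and let $\delta$ be as in
\eqref{eq:lambda}. Then $\PP(\norm{S-\Sig}>\delta)\le p^{2-\tau}$.
\end{lemma}

\begin{proof}
Let $W,W'$ be any two standardized coordinates of $X$, possibly equal, and let
$g$ be an independent standard normal variable. Then
$\EE e^{W^2/(8\gamma^2)}=\EE e^{gW/(2\gamma)}\le\EE e^{g^2/4}=\sqrt2$. By the
Cauchy--Schwarz inequality, $\zeta=WW'/(8\gamma^2)$ satisfies
$\EE e^{|\zeta|}\le\sqrt2$. For $|\theta|\le1$, it follows that
\[
\EE e^{\theta\zeta}\le1+\theta\EE\zeta+\theta^2(\EE e^{|\zeta|}-1)
\le\exp(\theta\EE\zeta+\theta^2/2).
\]
Take $\theta=(2\ell/n)^{1/2}$. By Chernoff's bound, the average of $n$
independent copies of $\zeta$ is within $\theta$ of its mean, except with
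probability $2e^{-\ell}\le k^{-2}p^{-\tau}$. Hence, with probability at least
$1-p^{2-\tau}$, all $p^2k^2$ entries of $S-\Sig$ are at most
$8\gamma^2\sigma\theta\le\delta/k$ in absolute value.
\end{proof}

We can now prove Proposition~\ref{prop:main}. With $\delta$ and $\lambda$ as in
\eqref{eq:lambda}, condition \eqref{eq:n} is a rearrangement of \eqref{eq:eta}.
It also implies $n\ge2\ell$, because $\sigma\kS\kH\ge1$ by
Lemma~\ref{lem:constants}. So Lemma~\ref{lem:tail} and Theorem~\ref{thm:det} give
the first claim, since $\lambda+\delta=(1+8\alpha^{-1})\delta$. On the same event,
\eqref{eq:signal} prevents $\hat\Omega_{ab}$ from vanishing on any edge of $G$,
and hence $\hat G=G$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\emph{The model.} Let $m=2k$. There are $2m+1$ root nodes
$c_1,\ldots,c_m,d_1,\ldots,d_m,h$. Every other node $x$ has a set $\pa(x)$ of
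parents among the roots. Node $a$ has parents $c_1,\ldots,c_m$, and node $b$ has
parents $d_1,\ldots,d_m$. There are also $m+2$ auxiliary nodes, with parent sets
\[
\{c_1,d_1\},\ \ldots,\ \{c_m,d_m\},\quad\{c_1,h\},\quad\{h,d_2\}.
\]
Let $\xi_x$, $x\in V$, be independent $\mathrm N(0,I_k)$ vectors, except that
$\xi_h\sim\mathrm N(0,\epsilon I_k)$. Let $P=e_1e_1^T\in\RR^{k\times k}$ be the
projection on the first attribute, and define $X=B\xi$ by
\[
X_x=\xi_x+w_xP\sum_{z\in\pa(x)}\xi_z .
\]
Here $w_a=w_b=u:=\{(1-\alpha)/m\}^{1/2}$, while $w_x=t$ at auxiliary nodes and
$w_x=0$ at roots. We will choose $\epsilon>0$ depending only on $k$, and
$t\in(0,1]$ depending only on $k$ and $\epsilon$.

Writing out the Gaussian density shows that the non-zero off-diagonal blocks of
$\Om$ are $-w_xP$, between $x$ and each of its parents, and $w_x^2P$, between any
two parents of $x$. Thus $G$ is the union of the cliques $\{x\}\cup\pa(x)$. It also
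shows that $\Om=\epsilon^{-1}J+\Omega'$, where the only non-zero block of $J$ is
$J_{hh}=I_k$, and $\norm{\Omega'}$ is bounded by a function of $k$ alone.

\medskip\noindent
\emph{The irrepresentable condition.} Let $U$ be supported on $\Tcal$, and let
$Y=\Sig U\Sig$. Then $Y=BKB^T$, where $K=\Lambda B^TUB\Lambda$ and $\Lambda$ is the
diagonal covariance matrix of $\xi$. Passing from $U$ to $B^TUB$ adds multiples of
the block rows and columns of a node to those of its parents. A non-root node and
all its neighbors lie in one clique with its parents, so $K$ is supported on
$\Tcal$. Reading off the blocks of $BKB^T$ gives
\begin{align}
Y_{xz}&=0&&\text{if }(x,z)\in\Ncal,\ w_x=w_z=0,\label{eq:r0}\\
Y_{az}&=u\sum_{i:(c_i,z)\in\Tcal}PY_{c_iz}&&\text{if }(a,z)\in\Ncal,\ w_z=0,\label{eq:ra}\\
Y_{zb}&=u\sum_{i:(z,d_i)\in\Tcal}Y_{zd_i}P&&\text{if }(z,b)\in\Ncal,\ w_z=0,\label{eq:rb}\\
Y_{ab}&=u^2\sum_{i=1}^mPY_{c_id_i}P,\label{eq:rab}
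\end{align}
and the analogous identities for the transposed pairs. Since $Y_\Tcal$ is
arbitrary, these identities are block rows of
$\Hcal_{\Ncal\Tcal}\Hcal_{\Tcal\Tcal}^{-1}$. By \eqref{eq:rab}, the block norms in
row $(a,b)$ sum to $mu^2=1-\alpha$, and the same holds in row $(b,a)$.

For the other rows, first set $t=0$ while keeping $\Tcal$ unchanged. Then
\eqref{eq:r0}--\eqref{eq:rb} and their transposes cover all of them. Each sum in
\eqref{eq:ra} and \eqref{eq:rb} has at most one term, so each row sum is at most
$u\norm{P\otimes I_k}_F=u\sqrt k\le1/\sqrt2$. By uniform continuity, we can fix
$t>0$ such that these row sums are at most $0.9$ for all $\alpha\in[0,0.1]$. Then
\eqref{eq:irrep} holds.

\medskip\noindent
\emph{Failure of recovery.} From now on $\alpha\to0$, and the constants in
$O(\cdot)$ may depend on $k$, $\epsilon$ and $t$. Since $2<q<4$,
\[
\lambda\asymp\alpha^{q/2-1}\to0,\qquad\delta=\alpha\lambda/8=o(\lambda^2).
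\]
Conditions \eqref{eq:signal} and \eqref{eq:printed} only ask that
$\lambda+\delta$ lie below quantities that are bounded away from zero, so they
hold eventually, as does $n\ge2\ell$. By Lemma~\ref{lem:tail}, it suffices to show
that $\norm{S-\Sig}\le\delta$ and $\hat G=G$ are incompatible for small $\alpha$.

Suppose that both hold. Then $D=\hat\Sigma-\Sig$ satisfies
$\norm{D}\le\lambda+\delta$, and $U=\Om-\hat\Omega$ is supported on $\Tcal$.
Expanding $\hat\Omega=(\Sig+D)^{-1}$ gives
\begin{equation}\label{eq:expand}
Y=\Sig U\Sig=D-D\Om D+O(\lambda^3).
\end{equation}
Write $[A]_{xz}$ for the $(1,1)$ entry of the block $A_{xz}$, and let
$\Phi(A)=[A]_{ab}-u^2\sum_i[A]_{c_id_i}$. By \eqref{eq:rab}, $\Phi(Y)=0$.
Therefore
\begin{equation}\label{eq:Dab}
[D]_{ab}=u^2\sum_i[D]_{c_id_i}+\epsilon^{-1}\Phi(DJD)+\Phi(D\Omega'D)+O(\lambda^3).
\end{equation}
We estimate the three main terms in turn.

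If $x$ and $z$ are the parents of an auxiliary node, then
$\hat\Omega_{xz}=t^2P+O(\lambda)$. So
$Z_{xz}=\hat\Omega_{xz}/\norm{\hat\Omega_{xz}}_F=P+O(\lambda)$, and
$[Z]_{xz}=1-\frac12\norm{Z_{xz}-P}_F^2=1-O(\lambda^2)$. By \eqref{eq:kkt},
\[
D_{xz}=\lambda P+O(\lambda^2),\qquad[D]_{xz}=\lambda+o(\lambda^2).
\]
The first term in \eqref{eq:Dab} is thus
$(1-\alpha)\lambda+o(\lambda^2)=\lambda+o(\lambda^2)$.

Next, $D=Y+O(\lambda^2)$ by \eqref{eq:expand}. Hence \eqref{eq:ra} and
\eqref{eq:rb} show that $D_{ah}$ and $D_{hb}$ both equal
$u\lambda P+O(\lambda^2)$. For every $i$, at least one of $(c_i,h)$ and $(h,d_i)$
lies in $\Ncal$, so \eqref{eq:r0} gives $D_{c_ih}D_{hd_i}=O(\lambda^3)$. It follows
that $\Phi(DJD)=u^2\lambda^2+O(\lambda^3)$.

Finally, since $\norm{D}\le2\lambda$, we have
$|\Phi(D\Omega'D)|\le C\lambda^2$ with $C$ depending only on $k$. Choose
$\epsilon=1/\{2m(C+1)\}$, so that $u^2/\epsilon\ge C+1$. Then \eqref{eq:Dab} gives
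\[
[D]_{ab}\ge\lambda+\lambda^2+o(\lambda^2)>\lambda+\delta
\]
for small $\alpha$. This contradicts $\norm{D}\le\lambda+\delta$. \qed

\subsection{Lower Bounds on the Constants}

\begin{lemma}\label{lem:constants}
We have $\sigma\kS\kH\ge1$ and $\kS^2\kH\ge k^2$.
\end{lemma}

\begin{proof}
Take a node $a$ that contains a coordinate of variance $\sigma$, and let $i,j$
range over its $k$ coordinates. The diagonal entries of $\Hcal_{aa,aa}$ are
$\sigma_{ii}^*\sigma_{jj}^*$. As $\Hcal_{\Tcal\Tcal}$ is positive definite, the
corresponding diagonal entries of its inverse are at least
$(\sigma_{ii}^*\sigma_{jj}^*)^{-1}$. Hence $\kH\ge\sum_i(\sigma_{ii}^*)^{-2}$.
Also $\kS^2\ge\sum_i(\sigma_{ii}^*)^2$. Keeping only the term with
$\sigma_{ii}^*=\sigma$ proves the first inequality, and the Cauchy--Schwarz
inequality proves the second.
\end{proof}

\end{document}
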